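\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts,fullpage}
\usepackage{natbib}
\numberwithin{equation}{section}
\newcommand{\e}{{\rm e}}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Self-tuning of a bump attractor model of path integration from a single landmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Self-tuning from a single landmark}
\institute{}
\maketitle

\begin{abstract}
Synaptic heterogeneity makes the bump in an attractor network drift, which corrupts path integration. Landmarks can reset the resulting error. We prove that the error reported at a single landmark can also remove the drift. We consider a noise-free neural field on a ring or torus, with a smooth firing rate and slow velocity input. Its weights and thresholds are a small, spatially smooth, and otherwise arbitrary perturbation of a symmetric network with a stable bump. The animal makes exploratory excursions, each containing a stop of exponentially distributed length. When a global gate signals that activity has settled during the stop, each synapse is tagged with the product of a presynaptic rate and a postsynaptic input. The landmark error later converts the tag into a weight change. For small decreasing learning rates we show that, with high probability, the drift converges uniformly to zero and every weak limit point of the weights is an exact continuous attractor. In any dimension this holds if the drift per excursion is initially small and position is reset at the landmark. The teaching signal can then be one noisy bit per coordinate per visit. On the ring neither condition is needed if the error counts whole turns, so even pinned networks are repaired. The proof treats the full nonlinear field and rests on an exact identity between the synaptic tags and the heterogeneity. A gain error of the order of the heterogeneity may remain.

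\keywords{neural field, sensory feedback, synaptic plasticity, continuous attractor, spatial navigation}
\end{abstract}

\section{Introduction}
\label{intro}

An animal that loses sight of its surroundings can keep track of its heading and position by integrating its own velocity. The standard models of this computation store position in a bump of neural activity, which velocity inputs move around a ring or torus \citep{amari77,zhang96,burak09}. The bump can rest anywhere because the connectivity is translation symmetric. Almost any perturbation of the weights destroys this continuum of resting states, and the bump then drifts while the animal stands still \citep{zhang96,renart03}. Experiments indicate that neural integrators are kept in tune by the senses. Visual feedback adjusts the stability of the oculomotor integrator \citep{major04}, and landmarks recalibrate path integration in place cells \citep{jayakumar19}.

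\cite{poll16} placed heterogeneity and intermittent sensory feedback in one neural field model. They derived an approximate equation for the bump position, showed that heterogeneity can pin the bump against a weak velocity input, and studied corrective inputs triggered by discrete cues. Their feedback leaves the synapses unchanged, so the same errors return after every cue. We ask whether the same error signal can repair the network. The difficulty is that a landmark reports one number per coordinate, accumulated over a whole excursion, whereas the defect is an unknown function of two variables that acts mostly where the landmark is not visible.

Several remedies for drift are known. Homeostatic scaling reduces it \citep{renart03}, and synaptic facilitation slows it \citep{itskov11}. \cite{sagodi24} showed that a perturbed continuous attractor survives as a slow manifold and that some small change of the vector field restores it, without giving a rule that finds this change. The closest learning models are those of \cite{macneil11}, who tuned a simulated oculomotor integrator with corrective saccades, and \cite{vafidis22}, who obtained a quasi-continuous ring attractor from a local rule supervised by visual input. \cite{secer25} analyzed how landmark errors recalibrate the integration gain, and \cite{emina26} analyzed Hebbian self-organization under a translation-invariant tutor. Lyapunov arguments for learning in recurrent networks are available when the target signal is fed back continuously at high gain \citep{gilra17}. We know of no earlier proof that a synaptic rule driven by intermittent errors turns a heterogeneous nonlinear bump network into an exact continuous attractor.

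We give such a proof for weak, smooth heterogeneity in a noise-free field. It uses two observations. First, the inner product of a certain Hebbian tag with the unknown heterogeneity equals, exactly, a measure of the present speed of the bump. The squared size of the heterogeneity therefore decreases whenever the tag is applied against the drift, although the rule never has access to the symmetric weights. Second, the direction of the drift at a remote stopping place can be read from the covariance between the length of the stop and the error later seen at the landmark. Errors made while running do not bias this covariance.

In section \ref{model}, we describe the network, the excursions and the rule. Section \ref{reduction} reduces the field to a drift function with error bounds and proves the identity. Our main result, Theorem \ref{main} in section \ref{learning}, is that the drift tends uniformly to zero with high probability. It holds in any dimension when the drift per excursion is small and the landmark resets the bump. On the ring it holds without these two conditions if the error counts whole turns. The rule uses a gate that detects when activity has settled. Theorem \ref{clock} gives a weaker, time-averaged conclusion when the gate is replaced by a clock.

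\section{Landmark-driven plasticity in velocity-integrating networks}
\label{model}

Let $\Omega=\R^n/2\pi\mathbb{Z}^n$. The case $n=1$ describes head direction or an annular track, and $n=2$ describes a module of grid cells. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Activity $u(\cdot,t)\in C^1(\Omega)$ obeys
\begin{align}
\partial_t u&=A(u)+\sum_{j=1}^n v_j(t)B_j(u), \label{field}\\
A(u)&=-u+w_0*f(u)+P[u],\qquad P[u](x)=\int_\Omega J(x,y)f(u(y))\,dy+I(x),\nonumber\\
B_j(u)(x)&=\int_\Omega\left[-\partial_jw_0(x-y)+q_j(x,y)\right]f(u(y))\,dy.\nonumber
\end{align}
The kernel $w_0$ is smooth and even. The firing rate $f$ is smooth with $f'>0$, and $f$ and its derivatives are bounded. The velocity input $v$ is piecewise continuous. The pair $P=(J,I)$ is the heterogeneity of the recurrent weights and thresholds, and it is plastic. The $q_j$ are fixed defects of the velocity pathway, continuous together with their $x$-derivatives. The represented position is the population vector
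\[
\Theta_j(u)=\arg\int_\Omega \e^{ix_j}f(u(x))\,dx .
\]

Our standing assumption is that the symmetric network has a stable bump $U=w_0*f(U)$. Precisely, the integrals defining $\Theta(U)$ are nonzero, $U$ is centered so that $\Theta(U)=0$, and the linearization
\[
\mc Lh=-h+w_0*(f'(U)h),
\]
which is self-adjoint for the weight $f'(U)$, has nullspace ${\rm span}\{\partial_jU\}$ and the rest of its spectrum in $(-\infty,-\kappa]$ with $\kappa>0$. For example, take $n=1$, $w_0=\cos$ and $f(u)=1/(1+\e^{-gu})$ with $g>4/\pi$. The function $\Lambda(s)=\int\cos y\,f(s\cos y)\,dy$ is bounded and strictly concave for $s>0$, with $\Lambda(0)=0$ and $\Lambda'(0)>1$. Its positive fixed point $\bar u$ gives $U=\bar u\cos x$, with spectrum $\{0,\Lambda'(\bar u)-1,-1\}$, so the assumption holds.

The postsynaptic factor in the rule is an input current
\begin{align}
b_j(u)(x)=\int_\Omega\partial_{y_j}K(x,y)f(u(y))\,dy, \label{teach}
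\end{align}
where $K\in C^2(\Omega\times\Omega)$ is any symmetric positive semidefinite kernel. It need not be translation invariant. Let $\mc H$ be its reproducing kernel Hilbert space. We use two standard facts \citep[Ch.~4]{steinwart08}: $\mc H$ embeds continuously in $C^1(\Omega)$, and the integral operator $K$ maps $L^2$ boundedly into $\mc H$ with
\begin{align}
\langle Kg,\phi\rangle_{\mc H}=\langle g,\phi\rangle,\qquad g\in L^2,\ \phi\in\mc H. \label{reproduce}
\end{align}
We measure heterogeneity in the Hilbert space $\mc P$ with norm
\[
\|P\|_{\mc P}^2=\int_\Omega\|J(\cdot,y)\|_{\mc H}^2\,dy+\|I\|_{\mc H}^2 .
\]
If $K$ is a convolution kernel with Fourier coefficients $(1+|m|^2)^{-s}$ and $s>1+n/2$, then $\mc H$ is the Sobolev space $H^s$, and $\mc P$ contains every smooth pair $(J,I)$. If $w_0=\cos$ and $K(x,y)=\cos(x-y)$, then $\mc P$ contains the modulated and shifted cosine weights of \cite{poll16}, with any number of Fourier modes. In that case, when $q=0$, the current (\ref{teach}) is just the velocity pathway's own input $B(u)$.

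Throughout, $c_0$ is a small constant and $\sigma$ bounds the heterogeneity:
\begin{align}
0<\sigma\le c_0,\qquad \sup_y\|q_j(\cdot,y)\|_{C^1}\le\sigma,\qquad |v(t)|\le c_0 . \label{small}
\end{align}
The last condition says that movement is slow on the scale of the membrane time constant.

There is one landmark, at the origin, and the network starts there in the state $U$. The $k$th excursion consists of an outbound leg, a stop of length $Y_k$ during which $v=0$, and a return leg that ends at the landmark. The input equals the true velocity on both legs. Between excursions a corrective input obeying (\ref{small}) may reposition the bump, as in \cite{poll16}. Let $\mc F_k$ be the history up to the $k$th departure. We assume the following.
\begin{itemize}
\item Each leg lasts at most a time $T$. The legs may be random and may depend on $\mc F_k$.
\item $Y_k$ is exponential with rate $\mu$, independently of $\mc F_k$ and of both legs.
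\item The animal explores. Given $\mc F_k$, with probability at least $p>0$ the outbound leg is a straight run at speed $v_0>0$ whose displacement $S$ is uniform on $\mc S=[-2\pi,2\pi]^n$.
\end{itemize}
The error $r$ is the true position minus $\Theta(u)$. It is taken in $[-\pi,\pi]^n$ at departure and then followed continuously. If $r_k$ is its value on return, the landmark reports
\[
R_k=\chi(r_k)+\zeta_k .
\]
Given $\mc F_k$ and the whole excursion, the noise $\zeta_k$ has mean zero and uniformly bounded variance. We consider two settings.
\begin{itemize}
\item[(A)] The dimension $n$ is arbitrary and $\chi(r)=(\sin r_1,\dots,\sin r_n)$. The drift per excursion is small, $\sigma(T+1/\mu)\le c_0$, and the corrective input leaves $|r|\le c_0$ at each departure.
\item[(B)] The dimension is $n=1$ and $\chi(r)=r$, so the error counts whole turns. There is no further condition.
\end{itemize}
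In (A) the report depends only on the state of the network at the landmark, and $R_{k,j}$ may be a random sign with mean $\sin r_{k,j}$. In (B) the heterogeneity may be much larger than the running speed, which is the regime in which bumps are pinned.

The rule has three-factor form \citep{fremaux16}. Measure time from the start of the stop, and fix an interval $\ell$. A gate opens at the first time $t^*\in\{\ell,2\ell,\dots\}$ at which the overall rate of change of activity has failed to halve,
\begin{align}
\|\partial_tu(t^*)\|\ge\tfrac12\|\partial_tu(t^*-\ell)\| , \label{gate}
\end{align}
with $t^*=\infty$ if this never happens. The gate carries no information about direction. If $Y_k\le t^*$, nothing is changed. Otherwise, synapses are tagged in the state $u^*=u(t^*)$, the remaining length $\tau_k=Y_k-t^*$ of the stop is recorded, and at the landmark
\begin{equation}
\begin{aligned}
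J_{k+1}(x,y)&=J_k(x,y)+\eta_k(\tau_k-m_k)\sum_jR_{k,j}\,b_j(u^*)(x)\,f(u^*(y)),\\
I_{k+1}(x)&=I_k(x)+\eta_k(\tau_k-m_k)\sum_jR_{k,j}\,b_j(u^*)(x).
\end{aligned}\label{rule}
\end{equation}
Here $m_k$ is the mean of $Y_1,\dots,Y_{k-1}$, with $m_1=0$, and $\eta_k=\eta k^{-\alpha}$ with $0<\eta\le1$ and $1/2<\alpha\le1$. Apart from global scalars, a synapse uses only its presynaptic rate and currents into its postsynaptic cell. We abbreviate (\ref{rule}) as $P_{k+1}=P_k+\eta_kG_k$, and we call
\[
H_j(u)=\big(b_j(u)(x)f(u(y)),\ b_j(u)(x)\big)\in\mc P
\]
the $j$th tag.

Constants $C,c>0$ depend only on $n,w_0,f,U,K$ and, in section \ref{learning}, on $\ell$. They do not depend on $c_0$, which we reduce finitely many times. Constants $C',c'>0$ may also depend on $c_0,T,\mu,v_0,p,\alpha$ and the noise variance. None depends on $\sigma$ or $\eta$.

\section{Bump dynamics and drift in the heterogeneous field}
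\label{reduction}

In this section $\|P\|_{\mc P}\le\sigma$ and (\ref{small}) holds. Equation (\ref{field}) is a smooth ordinary differential equation in $C^1(\Omega)$, but most of our estimates are in $L^2$. Put
\[
U_\Delta=U(\cdot-\Delta),\qquad e_j=\partial_{\Delta_j}U_\Delta=-\partial_jU_\Delta,\qquad \langle g,h\rangle_\Delta=\int_\Omega f'(U_\Delta)\,gh\,dx ,
\]
and let $\mc L_\Delta$ be the linearization at $U_\Delta$. The norms $\|\cdot\|_\Delta$ are uniformly equivalent to $\|\cdot\|$. Since $\Theta(U_\Delta)=\Delta$, the bumps form an embedded torus, and the constant matrix $N_{ij}=\langle e_i,e_j\rangle_\Delta$ is positive definite. We split any function into a shift and a change of profile,
\[
h=a\cdot e+h^\perp,\qquad \langle e_j,h^\perp\rangle_\Delta=0,\qquad z=\|h^\perp\|_\Delta ,
\]
and write $a(h)$ for $a$ when necessary. By the implicit function theorem, every $u$ that is $L^2$-close to the torus can be written as
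\[
u=U_\Delta+\psi,\qquad\psi=\psi^\perp,
\]
where $\Delta=\Delta(u)$ is smooth and $D\Delta(u)h=a(h)+O(\|\psi\|\|h\|)$. Along trajectories we lift $\Delta$ continuously to $\R^n$.

\subsection{Persistence of the bump}

\begin{lemma}\label{tube}
There are constants $C_1,C_2$ such that the tube
\[
\mc T=\{U_\Delta+\psi:\ \psi=\psi^\perp,\ \|\psi\|_\Delta\le C_1\sigma,\ \|\psi\|_{C^1}\le C_2\sigma\}
\]
is forward invariant, for every such $P$ and $v$. On $\mc T$ we have $|\dot\Delta-v|\le C\sigma$ and $\|A(u)\|\le C\sigma$.
\end{lemma}

\begin{proof}
Convolution with $w_0$ maps $L^1$ into $C^2$, and $\|P[u]\|_{C^1}\le C\sigma$. Taylor's formula therefore gives
\[
A(u)=\mc L_\Delta\psi+O(\|\psi\|^2+\sigma),\qquad B_j(u)=e_j+O(\|\psi\|+\sigma).
\]
With $\rho=\dot\Delta-v$, equation (\ref{field}) becomes
\[
\rho\cdot e+\dot\psi=\mc L_\Delta\psi+O(\|\psi\|^2+|v|\|\psi\|+\sigma).
\]
Differentiating the orthogonality relation gives $\langle e_j,\dot\psi\rangle_\Delta=O(|\dot\Delta|\|\psi\|)$, and the weight $f'(U_\Delta)$ changes at rate $O(|\dot\Delta|)$. Pairing the equation with $e_j$ and then with $\psi$ yields
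\[
|\rho|\le C(\|\psi\|^2+|v|\|\psi\|+\sigma),\qquad
\frac{d}{dt}\|\psi\|_\Delta\le-\kappa\|\psi\|_\Delta+C(\|\psi\|^2+|v|\|\psi\|+\sigma).
\]
For $C_1$ large and then $c_0$ small, the bound $\|\psi\|_\Delta\le C_1\sigma$ is preserved, and $|\rho|+\|A(u)\|\le C\sigma$. Finally,
\[
\dot\psi+\psi=w_0*\big(f(u)-f(U_\Delta)\big)+P[u]+\sum_jv_j(B_j(u)-e_j)-\rho\cdot e
\]
is $O(\sigma)$ in $C^1$, which provides $C_2$. \qed
\end{proof}

Since $\mc T$ does not depend on $P$, it remains invariant when the weights are updated, as long as $\|P_k\|_{\mc P}\le\sigma$.

\subsection{The drift function}

\begin{lemma}\label{drift}
For each $\Delta$ there is a unique $\psi_*=\psi_*^\perp$ with $\|\psi_*\|\le c$ such that $A(U_\Delta+\psi_*)$ is a pure shift,
\begin{align}
A(U_\Delta+\psi_*)=F(\Delta)\cdot e . \label{defF}
\end{align}
We have $\|\psi_*\|+|F|\le C\sigma$, and $F$ is Lipschitz in $(\Delta,P)$ with constant $C$. If $u\in\mc T$ and $h=A(u)$, then
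\begin{align}
|a-F(\Delta)|\le C\sigma z . \label{aF}
\end{align}
\end{lemma}

\begin{proof}
Write $A(U_\Delta+\psi)=\mc L_\Delta\psi+\mc R(\psi)$. Then $\|\mc R(\psi)\|\le C(\|\psi\|^2+\sigma)$, and $\mc R$ has Lipschitz constant $C(\delta+\sigma)$ on the $L^2$ ball of radius $\delta$. Thus $\psi\mapsto-\mc L_\Delta^{-1}\mc R(\psi)^\perp$ is a contraction of a fixed small ball, and it is Lipschitz in $(\Delta,P)$. Its fixed point is $\psi_*$, and $F=a(\mc R(\psi_*))$. Subtracting (\ref{defF}) from $h=A(u)$ gives
\[
h-F\cdot e=\mc L_\Delta(\psi-\psi_*)+O(\sigma\|\psi-\psi_*\|).
\]
The profile component shows that $\|\psi-\psi_*\|\le Cz$, and the shift component then gives (\ref{aF}). \qed
\end{proof}

We call $F$ the drift of the network. The stationary states near the torus of bumps correspond exactly to the zeros of $F$. To first order $F=a(P[U_\Delta])$, which is the heterogeneity and asymmetry term in the reduced equation of \cite{poll16}. We need the exact function, because the first-order term can vanish while the bump still moves.

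\subsection{Separating shifts from changes in profile}

On $\mc T$ the readout satisfies $|\Theta(u)-\Delta|\le C\sigma$ and $|D\Theta(u)h-a|\le C_\Theta z+C\sigma|a|$. Let $\nu$ be the ratio of the smallest to the largest eigenvalue of $N$, set $\gamma=\min\{1,\nu/(8C_\Theta)\}$, and define the cone
\[
\mc C=\{h:\ z\le\gamma|a|\}.
\]
Then
\begin{align}
|D\Theta(u)h-a|\le\tfrac{\nu}{4}|a|\qquad\text{for }h\in\mc C. \label{readout}
\end{align}
The next lemma is a cone condition of the kind used for inertial manifolds \citep{mallet88}.

\begin{lemma}\label{cone}
Let $u(t)\in\mc T$ solve (\ref{field}), and let $h$ solve the variational equation
\begin{align}
\dot h=DA(u)h+\sum_jv_jDB_j(u)h+g . \label{var}
\end{align}
For $\gamma'\in\{\gamma,\gamma/4\}$, the function $\xi=(z-\gamma'|a|)_+$ satisfies
\begin{align}
\dot\xi\le-\tfrac{\kappa}{2}\xi+C\|g\| \label{xi}
\end{align}
almost everywhere. If $g=0$, then for $t\ge0$ the following hold.
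\begin{itemize}
\item[(i)] $\|h(t)\|\le C\e^{C\sigma t}\|h(0)\|$.
\item[(ii)] $\mc C$ is forward invariant. If $h(t)\notin\mc C$, then $\|h(t)\|\le C\e^{-\kappa t/2}\|h(0)\|$.
\item[(iii)] If $h(0)\in\mc C$, then
\[
|a(t)|\ge\e^{-C\int_0^t(\sigma+|v|)}|a(0)|,\qquad |a(t)-a(0)|\le C(c_0+\sigma t)\e^{C\sigma t}|a(0)| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
As operators on $L^2$, $DA(u)=\mc L_\Delta+O(\sigma)$ and $DB_j(u)=O(1)$. Moreover,
\[
DB_j(u)e_i=\partial_{\Delta_j}e_i+O(\sigma),\qquad \dot e_i=\sum_jv_j\partial_{\Delta_j}e_i+O(\sigma).
\]
The terms $v_ja_i\partial_{\Delta_j}e_i$ therefore cancel from the two sides of (\ref{var}), leaving
\[
\dot a\cdot e+\dot h^\perp=\mc L_\Delta h^\perp+O(E),\qquad E=\sigma|a|+(\sigma+|v|)z+\|g\| .
\]
Pairing with $e_j$ and with $h^\perp$, as in Lemma \ref{tube}, gives
\begin{align}
|\dot a|\le CE,\qquad \dot z\le-\kappa z+CE . \label{az}
\end{align}
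Where $z\ge\gamma'|a|$ we have $E\le Cc_0z+\|g\|$, which proves (\ref{xi}).

Now let $g=0$. Adding the inequalities (\ref{az}) gives $\frac{d}{dt}(|a|+z)\le C\sigma(|a|+z)$, hence (i). Invariance of $\mc C$ follows from (\ref{xi}). If $h(t)\notin\mc C$, then $h$ was outside $\mc C$ throughout $[0,t]$, where $\dot z\le-\kappa z/2$ and $\|h\|\le Cz$. This proves (ii). Inside $\mc C$ we have $|\dot a|\le C(\sigma+|v|)|a|$, which gives the first bound in (iii). For the second, (\ref{az}) implies $\int_0^tz\le C(z(0)+\sigma\int_0^t|a|)$. Insert this and (i) in the integral of $|\dot a|$. \qed
\end{proof}

At rest, $h=\partial_tu=A(u)$ solves (\ref{var}) with $g=0$. During movement, $h=A(u)$ solves (\ref{var}) with
\[
g=\sum_jv_j\big(DA(u)B_j(u)-DB_j(u)A(u)\big).
\]
Since $\mc L_\Delta e_j=0$, we have $\|g\|\le C\sigma|v|$. For $h=A(u)$ and $\xi=(z-\gamma|a|/4)_+$, inequality (\ref{xi}) and the formula for $D\Delta$ now give
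\begin{align}
\int_0^t\xi\le C\sigma\Big(1+\int_0^t|v|\Big),\qquad |\dot\Delta-v-a|\le C\sigma(|a|+\xi+|v|). \label{moving}
\end{align}

\begin{proposition}\label{reduced}
For fixed weights and any solution in $\mc T$,
\[
\int_0^t|\dot\Delta-v-F(\Delta)|\le C\sigma\int_0^t\big(|F(\Delta)|+|v|\big)+C\sigma^2 .
\]
When $v$ is the true velocity, the path integration error therefore obeys
\begin{align}
|r(t)-r(0)|\le2t\|F\|_\infty+C\sigma\Big(1+\int_0^t|v|\Big). \label{pierror}
\end{align}
If $F\equiv0$, the network is an exact continuous attractor: its stationary states $U_\Delta+\psi_*(\Delta)$ form an $n$-torus, and when $v=0$ every solution in $\mc T$ converges exponentially in $L^2$ to one of them.
\end{proposition}

\begin{proof}
By (\ref{aF}), $|a-F|\le C\sigma(|a|+\xi)$, and so $|a|\le2|F|+\xi$. The two estimates follow from (\ref{moving}) and $|\Theta-\Delta|\le C\sigma$. If $F\equiv0$, then (\ref{aF}) shows that $h=A(u)$ is either zero or outside $\mc C$. At rest it decays exponentially by Lemma \ref{cone}(ii), so $u$ converges to a stationary state. Lemma \ref{drift} identifies that state. \qed
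\end{proof}

\subsection{An exact identity between tags and heterogeneity}

\begin{lemma}\label{identity}
For every $u\in C^1(\Omega)$ and every $P\in\mc P$, of any size,
\begin{align}
\omega_j:=\langle H_j(u),P\rangle_{\mc P}=\langle-\partial_jf(u),A(u)\rangle . \label{noether}
\end{align}
If $\|P\|_{\mc P}\le\sigma$, $u\in\mc T$ and $h=A(u)$, then $\|H_j(u)\|_{\mc P}\le C$ and
\begin{align}
\omega=Na+O(\sigma\|h\|). \label{omega}
\end{align}
\end{lemma}

\begin{proof}
Integration by parts gives $b_j(u)=-K\partial_jf(u)$. By (\ref{reproduce}),
\[
\langle H_j(u),P\rangle_{\mc P}=\langle b_j(u),P[u]\rangle_{\mc H}=\langle-\partial_jf(u),P[u]\rangle .
\]
The other two terms of $A(u)$ contribute nothing to (\ref{noether}). Indeed, $u\,\partial_jf(u)$ is the derivative of a periodic function. Also $\langle\partial_jf(u),w_0*f(u)\rangle=0$, because $\partial_j$ is antisymmetric and commutes with the symmetric operator $w_0*$. On $\mc T$ we have $-\partial_jf(u)=f'(U_\Delta)e_j+O(\sigma)$ uniformly, which gives the remaining claims. \qed
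\end{proof}

Pairing a neural field with the derivative of its firing rate is the device behind the wave speed formula of \cite{ermentrout93}, and squared weight error is a familiar Lyapunov function in adaptive control \citep{porrill04,gilra17}. Lemma \ref{identity} joins the two. Its value lies in having no remainder. A remainder of order $\sigma^2$ would dominate as soon as the drift became small, since the heterogeneity itself need not tend to zero.

\section{Removing drift with feedback from one landmark}
\label{learning}

Let $F_k$ be the drift of the network with heterogeneity $P_k$.

\begin{theorem}\label{main}
Suppose the symmetric network has a stable bump in the sense of section \ref{model}. There is $\ell_0$ such that for every $\ell\ge\ell_0$ there is $c_0>0$, depending only on $n,w_0,f,U,K,\ell$, with the following property. Assume (\ref{small}) and $\|P_1\|_{\mc P}\le\sigma/2$. Let the excursions be as in section \ref{model}, in setting (A) or (B), and let the weights follow (\ref{gate}) and (\ref{rule}). Then, with probability at least $1-C'\eta/\sigma^2$, all of the following hold.
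\begin{itemize}
\item[(i)] $\|P_k\|_{\mc P}\le\sigma$ for every $k$, and the activity never leaves $\mc T$.
\item[(ii)] $\|F_k\|_\infty\to0$. With $\beta=C(\mu+\sigma)$, for every $M\ge1$,
\[
\frac1M\sum_{k=1}^M\|F_k\|^{2+\beta}\le C'\frac{\sigma^2}{\eta}M^{\alpha-1}.
\]
\item[(iii)] Every weak limit point of $(P_k)$ in $\mc P$ has $F\equiv0$, and so is an exact continuous attractor.
\end{itemize}
\end{theorem}

Weak limit points exist by (i). By (ii), learning removes the term in (\ref{pierror}) that grows with elapsed time. To prove the theorem we first show that each update reduces $\|P\|_{\mc P}$ on average, and then that the reduction is substantial unless $F$ is small everywhere. In the next two subsections we condition on $\mc F_k$, assume $\|P_k\|_{\mc P}\le\sigma$ with the activity in $\mc T$, and drop the index $k$ where possible.

\subsection{The sign of the average update}

Condition also on both legs. Let $u(t)$ be the solution during the stop, continued at rest for all $t\ge0$, and let $h=\partial_tu$. Then $t^*$ is determined. If it is finite, write $h^*=h(t^*)$ and $a^*=a(h^*)$.

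Choose $\ell_0$ so that the factor $C\e^{-\kappa\ell/2}$ in Lemma \ref{cone}(ii) is less than $1/2$ for $\ell\ge\ell_0$. The gate cannot then open while $h\notin\mc C$. Until it opens, $\|h\|$ halves over each interval of length $\ell$. Together with Lemma \ref{cone}(i), this gives
\begin{align}
h^*\in\mc C,\qquad \|h(t)\|\le C\sigma2^{-t/\ell}\quad(0\le t\le t^*). \label{settled}
\end{align}

The stop outlasts $t^*$ with probability $\e^{-\mu t^*}$, and in that event $\tau$ is again exponential with rate $\mu$. Let $r(s)$ denote the error on return when $\tau=s$. By Lemma \ref{tube},
\begin{align}
|r(s)|\le C'(1+t^*+s). \label{rbound}
\end{align}

\begin{lemma}\label{sign}
Let $t^*$ be any tagging time, determined by the conditioning, with $h^*\in\mc C$. In setting (A), suppose also that $\int_0^{t^*}\|h\|\le Cc_0$. With $\omega$ evaluated at $u^*$,
\[
\E\big[(\tau-1/\mu)\,\omega\cdot\chi(r(\tau))\big]\le-c'\|h^*\|^2 .
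\]
\end{lemma}

\begin{proof}
Lengthening the stop moves the state at its end in the direction $h(t^*+s)$, and the return leg transports this variation. Hence
\[
r'(s)=-D\Theta\,\tilde h_s ,
\]
where $D\Theta$ is evaluated on return, and $\tilde h_s$ is the solution of (\ref{var}) with $g=0$, started from $h^*$ and run for a time at most $s+T$. By Lemma \ref{cone}(ii), $\tilde h_s\in\mc C$. The derivative $r'$ is bounded, because $\|h\|\le C\sigma$ and the return leg has bounded duration. Integration by parts against the exponential density gives
\begin{align}
\E\big[(\tau-1/\mu)\chi(r(\tau))\big]=\int_0^\infty s\,\e^{-\mu s}\,\frac{d}{ds}\chi(r(s))\,ds . \label{parts}
\end{align}
If $h^*=0$ the claim is trivial, so assume $a^*\ne0$. Note that $\|h^*\|\le C|a^*|$.

In setting (B), Lemma \ref{cone}(iii) shows that the scalar $a$ never vanishes. Thus $a(\tilde h_s)$ has the sign of $a^*$, and its modulus is at least $\e^{-C(s+T)}|a^*|$. By (\ref{readout}), $-r'(s)$ has the same sign and at least three quarters of that modulus. By (\ref{omega}), $\omega$ also has the sign of $a^*$, with $|\omega|\ge c|a^*|$. The claim follows from (\ref{parts}).

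In setting (A), the error at departure is at most $c_0$. The legs add at most $C\sigma(1+T)$, the time before the tag adds at most $Cc_0$, and the rest of the stop adds at most $C\sigma s$. So $|r(s)|\le C(c_0+\sigma s)$. We have $\frac{d}{ds}\chi(r(s))=-{\rm diag}(\cos r_j(s))\,D\Theta\,\tilde h_s$. Using $|1-\cos r_j|\le|r_j|$, the bound (\ref{readout}), Lemma \ref{cone}(iii) and $\sigma T\le c_0$, we obtain
\[
\Big|\frac{d}{ds}\chi(r(s))+a^*\Big|\le\Big[\frac\nu4+C(c_0+\sigma s)\e^{C\sigma s}\Big]|a^*| .
\]
Since $\sigma\le c_0\mu$, the integral (\ref{parts}) equals $-\mu^{-2}(a^*+\delta)$ with $|\delta|\le(\nu/4+Cc_0)|a^*|\le\nu|a^*|/2$. If $\lambda$ is the smallest eigenvalue of $N$, then (\ref{omega}) and the definition of $\nu$ give
\[
\omega\cdot(a^*+\delta)\ge(\lambda/2-C\sigma)|a^*|^2 ,
\]
which proves the claim. \qed
\end{proof}

The factor $\tau-1/\mu$ is proportional to the score of the exponential distribution, so (\ref{parts}) is an instance of the likelihood ratio method of \cite{williams92}. Here the random perturbation is supplied by the animal's behavior.

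By (\ref{settled}), Lemma \ref{sign} applies to the gate. Lemma \ref{identity} gives $\langle P_k,G_k\rangle_{\mc P}=(\tau-m_k)\,\omega\cdot R_k$ whenever a tag is set. The noise $\zeta_k$ averages to zero, and the factor $\e^{-\mu t^*}$ absorbs the dependence of (\ref{rbound}) on $t^*$. Averaging over the legs and writing $\bar G_k=\E[G_k\,|\,\mc F_k]$, we find
\begin{align}
\langle P_k,\bar G_k\rangle_{\mc P}&\le-c'\,\E\big[\e^{-\mu t^*}\|h^*\|^2\,\big|\,\mc F_k\big]+C'|m_k-1/\mu| , \label{mean}\\
\E\big[\|G_k\|_{\mc P}^2\,\big|\,\mc F_k\big]&\le C'(1+m_k^2). \label{second}
\end{align}
The expression $\e^{-\mu t^*}\|h^*\|^2$ is read as zero when $t^*=\infty$.

\subsection{Exploration detects any remaining drift}

The animal's stopping places cover the environment, but the bump may fail to follow the animal, and it may slide towards a stationary state before the tag is set. The next lemma shows that neither effect can hide the drift. Let $u_S(t)$, $\Delta_S(t)$ and $h_S(t)$ refer to time $t$ of the stop that follows the straight run with displacement $S$.

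\begin{lemma}\label{explore}
For every $d\ge0$,
\[
\int_{\mc S}\|h_S(d)\|^2\,dS\ge c'\e^{-C\sigma d}\|F\|^2 .
\]
\end{lemma}

\begin{proof}
After rescaling its duration to one, the run is governed by the vector field $(|S|/v_0)A+\sum_jS_jB_j$. The derivative of this field with respect to $S\neq0$ is bounded by $C'$ on $\mc T$. Duhamel's formula and Lemma \ref{cone}(i) show that $u_S(t)\in L^2$, and hence $\Delta_S(t)$, are Lipschitz in $S$ with constant $C'\e^{C\sigma t}$. Let $\Delta_0$ be the bump position at departure. There are two cases.

\emph{Case 1: the bump follows the animal,} meaning that $|\Delta_S(0)-\Delta_0-S|\le2$ for all $S\in\mc S$. Let $\Pi$ be the nearest-point projection onto the unit ball of $\R^n$, and set
\[
\Phi(S)=\Delta_S(0)+\Pi\big(\Delta_S(d)-\Delta_S(0)\big).
\]
Then $\Phi$ has Lipschitz constant $C'\e^{C\sigma d}$, and $|\Phi(S)-\Delta_0-S|\le3<\pi$. For $y\in[-\pi,\pi]^n$, the map $S\mapsto y+S+\Delta_0-\Phi(S)$ sends $\mc S$ into itself. By Brouwer's theorem it has a fixed point, so $\Phi(\mc S)$ contains the fundamental domain $\Delta_0+[-\pi,\pi]^n$.

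We claim that
\begin{align}
|F(\Phi(S))|\le C\e^{C\sigma d}\|h_S(d)\| . \label{claim}
\end{align}
If $\Phi(S)=\Delta_S(d)$, this follows from (\ref{aF}). Otherwise the bump moves a distance greater than one during $[0,d]$, so $1\le C\int_0^d\|h_S\|$. The times at which $h_S\notin\mc C$ form an initial interval, and they contribute at most $C\sigma$ to the integral by Lemma \ref{cone}(ii). At all later times, $\|h_S(t)\|\le C\e^{C\sigma(d-t)}\|h_S(d)\|$ by Lemma \ref{cone}(iii). Integration gives $\sigma\le C\e^{C\sigma d}\|h_S(d)\|$, and (\ref{claim}) follows because $|F|\le C\sigma$. The area formula for Lipschitz maps now yields
\[
\|F\|^2\le\int_{\mc S}|F(\Phi(S))|^2\,|\det D\Phi(S)|\,dS\le C'\e^{C\sigma d}\int_{\mc S}\|h_S(d)\|^2\,dS .
\]

\emph{Case 2: the bump fails to follow,} so $|\Delta_{S_0}(0)-\Delta_0-S_0|>2$ for some $S_0$. Consider $h=A(u)$ along this run, whose length is at most $2\pi\sqrt n$. By (\ref{moving}),
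\[
\int\xi\le C\sigma,\qquad 2\le(1+C\sigma)\int|a|+C\sigma .
\]
At times when $z>\gamma|a|/2$ we have $|a|\le4\xi/\gamma$, so these times contribute at most $C\sigma$ to $\int|a|$. The other times contribute at least one. Hence at some time of the run, $z\le\gamma|a|/2$ and $|a|\ge1/T$. The state at that time is $u_{S_1}(0)$ for some $S_1$ on the segment from $0$ to $S_0$.

By Lipschitz continuity in $S$, there is a subset of $\mc S$ of measure at least $c'$ on which $h_S(0)\in\mc C$ and $|a(h_S(0))|\ge1/(2T)$. On this set $\|h_S(d)\|\ge c'\e^{-C\sigma d}$ by Lemma \ref{cone}(iii). Since $\|F\|\le C$, the lemma follows. \qed
\end{proof}

We now pass from a fixed time $d$ to the gate time $t^*=t^*(S)$. Put $\varepsilon=\|F\|$. We have $\varepsilon\le1$ for small $c_0$, and we may suppose $\varepsilon>0$. If $t^*\le d$, then $\|h_S(d)\|\le C\e^{C\sigma d}\|h_S^*\|$. If $t^*>d$, then $\|h_S(d)\|\le C2^{-d/\ell}$ by (\ref{settled}). Lemma \ref{explore} therefore gives
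\[
C\e^{C\sigma d}\int_{\{t^*\le d\}}\|h_S^*\|^2\,dS\ge c'\e^{-C\sigma d}\varepsilon^2-C4^{-d/\ell}.
\]
For small $c_0$ we have $\e^{-C\sigma d}\ge2^{-d/\ell}$. Choose $d$ by $2^{-d/\ell}=c''\varepsilon^2$, with $c''\le1$ so small that the negative term is at most half the positive one. Then
\[
\int_{\mc S}\e^{-\mu t^*}\|h_S^*\|^2\,dS\ge c'\e^{-(\mu+C\sigma)d}\varepsilon^2\ge c'\varepsilon^{2+\beta},\qquad\beta=C(\mu+\sigma).
\]
Straight runs occur with probability at least $p$, and the other outbound legs contribute a nonnegative amount to the expectation in (\ref{mean}). With $\varepsilon_k=\|F_k\|$, we conclude that
\begin{align}
\langle P_k,\bar G_k\rangle_{\mc P}\le-c'\varepsilon_k^{2+\beta}+C'|m_k-1/\mu| . \label{descent}
\end{align}

\subsection{Convergence to a continuous attractor}

We can now prove Theorem \ref{main}, by a stochastic approximation argument in the style of \cite{bertsekas00}. Let $k^\dagger$ be the first $k$ with $\|P_k\|_{\mc P}>\sigma$, and set $G_k=0$ for $k\ge k^\dagger$. For $k<k^\dagger$ the activity stays in $\mc T$ by Lemma \ref{tube}, so (\ref{second}) and (\ref{descent}) hold. Define
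\[
Z=2\sup_M\Big|\sum_{k\le M}\eta_k\langle P_k,G_k-\bar G_k\rangle_{\mc P}\Big|+\sum_k\eta_k^2\|G_k\|_{\mc P}^2+2C'\sum_k\eta_k|m_k-1/\mu| ,
\]
with $C'$ as in (\ref{descent}). We have $\E(m_k-1/\mu)^2\le2/(\mu^2k)$ and $\alpha>1/2$. Doob's inequality and (\ref{second}) then give $\E Z\le C'\eta$. Expanding $\|P_k+\eta_kG_k\|_{\mc P}^2$ and summing, we obtain for $M<k^\dagger$
\begin{align}
\|P_{M+1}\|_{\mc P}^2+2c'\sum_{k\le M}\eta_k\varepsilon_k^{2+\beta}\le\frac{\sigma^2}{4}+Z . \label{energy}
\end{align}
By Markov's inequality, the event $Z\le\sigma^2/2$ has probability at least $1-C'\eta/\sigma^2$. We work on this event. There (\ref{energy}) forces $k^\dagger=\infty$, which is (i). It also gives
\begin{align}
\sum_k\eta_k\varepsilon_k^{2+\beta}\le C'\sigma^2 , \label{sum}
\end{align}
and the averaged bound in (ii) follows because $\eta_k\ge\eta_M$ for $k\le M$.

Next we show that $\varepsilon_k\to0$. The $\mc P$-valued martingale $\sum\eta_k(G_k-\bar G_k)$ is bounded in mean square, so it converges almost surely. Since $m_k\to1/\mu$, (\ref{second}) shows that $\sup_k\|\bar G_k\|_{\mc P}$ is almost surely finite. As $F$ is Lipschitz in $P$, there is a finite random $L>0$ such that
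\[
|\varepsilon_k-\varepsilon_i|\le L\sum_{j=i}^{k-1}\eta_j+o(1)\qquad\text{as }i\to\infty,\text{ uniformly in }k\ge i .
\]
Suppose that $\varepsilon_i\ge3\delta>0$ for infinitely many $i$. For each large such $i$, we have $\varepsilon_k\ge\delta$ until the sum of the learning rates from $i$ onwards exceeds $\delta/L$. That sum does exceed $\delta/L$, since $\sum\eta_k=\infty$. Every tail of the series (\ref{sum}) is then at least $\delta^{3+\beta}/L$, a contradiction. Thus $\|F_k\|\to0$. The $F_k$ are uniformly Lipschitz in $\Delta$, so $\|F_k\|_\infty\to0$, which completes (ii).

Finally, suppose $P_k\rightharpoonup P$ along a subsequence, so that $\|P\|_{\mc P}\le\sigma$. Fix $\Delta$, and let $u_k=U_\Delta+\psi_{*,k}$ be given by Lemma \ref{drift}. Then
\[
u_k=w_0*f(u_k)+P_k[u_k]-F_k(\Delta)\cdot e .
\]
The $u_k$ are thus bounded in $C^1$, and a further subsequence converges uniformly to some $u$. We have $P_k[u_k]-P_k[u]\to0$ uniformly. Also $P_k[u](x)\to P[u](x)$ for each $x$, because $P\mapsto P[u](x)$ is a bounded linear functional. Therefore $u=w_0*f(u)+P[u]$. The difference $u-U_\Delta$ is orthogonal to the $e_j$ and has norm at most $C\sigma$, so uniqueness in Lemma \ref{drift} shows that the drift of $P$ vanishes at $\Delta$. Since $\Delta$ was arbitrary, Proposition \ref{reduced} gives (iii). \qed

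\subsection{Replacing the gate by a clock}

The gate (\ref{gate}) must resolve arbitrarily slow changes in activity. It can be dispensed with, at the price of a time-averaged conclusion.

\begin{theorem}\label{clock}
Under the hypotheses of Theorem \ref{main}, set the tag instead at the time $t^*=d_k=\kappa^{-1}\ln k$ of the $k$th stop. Let $M_*=\e^{\kappa c_0/\sigma}$ in setting (A) and $M_*=\infty$ in setting (B). With probability at least $1-C'\eta/\sigma^2$, for every finite $M\le M_*$ we have $\|P_M\|_{\mc P}\le\sigma$ and
\[
\frac1M\sum_{k=1}^M\|F_k\|^2\le C'\frac{\sigma^2}{\eta}M^{\alpha+\beta-1},\qquad\beta=C(\mu+\sigma).
\]
\end{theorem}

\begin{proof}
In setting (A), $k\le M_*$ gives $\int_0^{d_k}\|h\|\le C\sigma d_k\le Cc_0$. So in both settings Lemma \ref{sign} applies whenever $h^*\in\mc C$. If $h^*\notin\mc C$, Lemma \ref{cone}(ii) and (\ref{omega}) give $|\omega|+\|h^*\|\le Ck^{-1/2}$. Using (\ref{rbound}) as before, we find that (\ref{second}) still holds, and that (\ref{mean}) holds with an additional term $C'k^{-1/2}$. Lemma \ref{explore} with $d=d_k$ then yields
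\[
\langle P_k,\bar G_k\rangle_{\mc P}\le-c'k^{-\beta}\|F_k\|^2+C'k^{-1/2}+C'|m_k-1/\mu| .
\]
Since $\sum\eta_kk^{-1/2}\le C'\eta$, the new term can be added to $Z$. The derivation of (\ref{energy}) and (\ref{sum}), stopped at $M_*$, now applies with $k^{-\beta}\|F_k\|^2$ in place of $\varepsilon_k^{2+\beta}$. \qed
\end{proof}

The bound decays when $\alpha+\beta<1$. This can be arranged if $\sigma$ is small and typical stops are long compared with the relaxation time of the bump. The averaged drift then tends to zero in setting (B). In setting (A), with $\eta$ a small multiple of $\sigma^2$, it becomes exponentially small in $1/\sigma$.

\section{Discussion}
\label{discussion}

We have shown that the error at one landmark is enough to tune a weakly heterogeneous neural field to an exact continuous attractor. \cite{poll16} used this error to move the bump, which limits the damage done by heterogeneity. Combined with a Hebbian tag and the duration of a stop, the same error eliminates the drift at every position, including those from which the landmark is never seen. On the ring, with an error that counts whole turns, this remains true when the bump is initially too strongly pinned to follow the animal.

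The rule need not restore translation symmetry. For instance, relabeling the neurons by a diffeomorphism $\phi$ close to the identity gives weights $w_0(\phi(x)-\phi(y))\det D\phi(y)$, which are in general not translation invariant but have zero drift. Continuous attractors in heterogeneous networks have previously been approximated by training \citep{darshan22}. Theorem \ref{main} shows that the set of exact ones can be approached with local synaptic information and sparse feedback. It also suggests an experiment. The rule learns from the covariance between the length of a pause and the subsequent landmark error, so shifting the landmark in proportion to the length of the preceding pause should induce a drift near the place of that pause.

Several questions remain open. We prove that the drift converges, but not that the weights do. The term in (\ref{pierror}) proportional to distance traveled is not removed, so we do not claim perfect integration during movement. It includes the gain error studied by \cite{secer25}, and removing it may require plasticity in the velocity pathway. The proof uses the exact form (\ref{teach}) of the postsynaptic current and exponentially distributed stops. Lastly, we have allowed noise in the landmark report but not in the field, and we have assumed a continuum of neurons with a smooth firing rate. With dynamic noise or finitely many neurons we expect a residual drift, and finding its size is a natural next problem.

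\begin{thebibliography}{99}

\bibitem[Amari(1977)]{amari77}
Amari S (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. Biol Cybern 27:77--87

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas00}
Bertsekas DP, Tsitsiklis JN (2000) Gradient convergence in gradient methods with errors. SIAM J Optim 10:627--642

\bibitem[Burak and Fiete(2009)]{burak09}
Burak Y, Fiete IR (2009) Accurate path integration in continuous attractor network models of grid cells. PLoS Comput Biol 5:e1000291

\bibitem[Darshan and Rivkind(2022)]{darshan22}
Darshan R, Rivkind A (2022) Learning to represent continuous variables in heterogeneous neural networks. Cell Rep 39:110612

\bibitem[Emina and Kropff(2026)]{emina26}
Emina F, Kropff E (2026) Prospective coding and path integration emerge as equilibrium solutions of self-organizing neural networks with firing-rate adaptation. arXiv:2606.14649

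\bibitem[Ermentrout and McLeod(1993)]{ermentrout93}
Ermentrout GB, McLeod JB (1993) Existence and uniqueness of travelling waves for a neural network. Proc R Soc Edinb A 123:461--478

\bibitem[Fr\'emaux and Gerstner(2016)]{fremaux16}
Fr\'emaux N, Gerstner W (2016) Neuromodulated spike-timing-dependent plasticity, and theory of three-factor learning rules. Front Neural Circuits 9:85

\bibitem[Gilra and Gerstner(2017)]{gilra17}
Gilra A, Gerstner W (2017) Predicting non-linear dynamics by stable local learning in a recurrent spiking neural network. eLife 6:e28295

\bibitem[Itskov et~al.(2011)]{itskov11}
Itskov V, Hansel D, Tsodyks M (2011) Short-term facilitation may stabilize parametric working memory trace. Front Comput Neurosci 5:40

\bibitem[Jayakumar et~al.(2019)]{jayakumar19}
Jayakumar RP, Madhav MS, Savelli F, Blair HT, Cowan NJ, Knierim JJ (2019) Recalibration of path integration in hippocampal place cells. Nature 566:533--537

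\bibitem[MacNeil and Eliasmith(2011)]{macneil11}
MacNeil D, Eliasmith C (2011) Fine-tuning and the stability of recurrent neural networks. PLoS ONE 6:e22885

\bibitem[Major et~al.(2004)]{major04}
Major G, Baker R, Aksay E, Mensh B, Seung HS, Tank DW (2004) Plasticity and tuning by visual feedback of the stability of a neural integrator. Proc Natl Acad Sci USA 101:7739--7744

\bibitem[Mallet-Paret and Sell(1988)]{mallet88}
Mallet-Paret J, Sell GR (1988) Inertial manifolds for reaction diffusion equations in higher space dimensions. J Am Math Soc 1:805--866

\bibitem[Poll et~al.(2016)]{poll16}
Poll DB, Nguyen K, Kilpatrick ZP (2016) Sensory feedback in a bump attractor model of path integration. J Comput Neurosci 40:137--155. arXiv:1507.04294

\bibitem[Porrill et~al.(2004)]{porrill04}
Porrill J, Dean P, Stone JV (2004) Recurrent cerebellar architecture solves the motor-error problem. Proc R Soc Lond B 271:789--796

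\bibitem[Renart et~al.(2003)]{renart03}
Renart A, Song P, Wang XJ (2003) Robust spatial working memory through homeostatic synaptic scaling in heterogeneous cortical networks. Neuron 38:473--485

\bibitem[S\'agodi et~al.(2024)]{sagodi24}
S\'agodi \'A, Mart\'in-S\'anchez G, Sok\'o\l{} P, Park IM (2024) Back to the continuous attractor. arXiv:2408.00109

\bibitem[Secer et~al.(2025)]{secer25}
Secer G, Knierim JJ, Cowan NJ (2025) Explicit error coding can mediate gain recalibration in continuous bump attractor networks. Nat Commun, doi:10.1038/s41467-025-63817-0

\bibitem[Steinwart and Christmann(2008)]{steinwart08}
Steinwart I, Christmann A (2008) Support vector machines. Springer, New York

\bibitem[Vafidis et~al.(2022)]{vafidis22}
Vafidis P, Owald D, D'Albis T, Kempter R (2022) Learning accurate path integration in ring attractor models of the head direction system. eLife 11:e69841

\bibitem[Williams(1992)]{williams92}
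Williams RJ (1992) Simple statistical gradient-following algorithms for connectionist reinforcement learning. Mach Learn 8:229--256

\bibitem[Zhang(1996)]{zhang96}
Zhang K (1996) Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. J Neurosci 16:2112--2126

\end{thebibliography}

\end{document}
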